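# Linear classification of data with nested subclasses: A finite-sample ceiling on accuracy under Gaussian trial noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Subjects, runs or repeated stimuli that are nested within two classes can raise the expected correct classification rate (CCR) above 50% even when the class means coincide. Jamalabadi et al. computed this rate for one classifier, along one fixed axis, with Gaussian subclass centroids that are known exactly. We bound it for every linear classifier, in every dimension, with or without a class effect. We assume a balanced design with $K$ subclasses per class, independent and identically distributed subclass offsets with covariance $\Sigma_S$, and Gaussian trial noise with covariance $\Sigma_W$. The leading term of the bound is $\Phi(T)$, where $\Phi$ is the normal distribution function, $T^2=\Delta^2+\operatorname{tr}(\Sigma_W^{-1}\Sigma_S)/(2K)$, and $2\Delta$ is the distance between the class means in noise units. For Gaussian offsets, the bound holds once $T$ is multiplied by an explicit factor, which for fixed $K$ is $1+O(1/d)$ in the effective dimension $d$. For arbitrary offsets of finite variance, it holds up to an additive term $\sqrt{2\log(2K)/K}$. For every $K$, explicit models approach $\Phi(T)$, so the leading term cannot be lowered.

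## Author summary

A classifier that is trained and tested on trials from the same subjects can score well by recognizing those subjects. We ask how far this can go if the analyst may choose any linear classifier and tune it freely. For balanced designs with Gaussian trial noise, we give a ceiling that can be calculated from the variance components and the number of subclasses. When the subclass offsets are also Gaussian, the ceiling is informative at ordinary study sizes. In an example with 100 features and 10 subclasses per class, it determines the best attainable accuracy to within two percentage points.

## Introduction

In multivariate pattern analysis, accuracy above chance is taken as evidence that two conditions differ. Jamalabadi et al. [1] showed that this inference fails when each class consists of subclasses that occur in both training and test data. Their Theorem 1 gives the expected accuracy of the classifier that cuts midway between the two class means. Without a class effect it reduces to

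$$CCR=1-\frac1\pi\arctan\sqrt{2(K/\rho-1)},\tag{1}$$

where $\rho$ is the intraclass correlation (ICC). The derivation treats the projection axis as fixed and the subclass centroids as Gaussian and known. It is exact for one feature and unlimited training trials. It does not capture the growth of the bias with dimension seen in the simulations of [1], and it does not cover the support vector machines (SVMs) used there.

Related work addresses parts of this problem. Subject recognition can be detected by permutation [2], and the accuracy it makes available can be bounded from below with a generally nonlinear look-up classifier [3]. Shulman [4] uses Cover's counting theorem to decide when recording centroids are linearly separable. Exact error rates of particular Gaussian discriminant rules are classical [5, 6].

Optimizing over all hyperplanes is a non-convex perceptron problem, which Wong and Sherrington studied with the replica method [7]. The closest rigorous results are the Wasserstein bound on projections of Montanari and Zhou [8], the replica formula proved under a stability condition by Vilucchio et al. [9], and a variational formula for the spherical perceptron [10]. These concern isotropic Gaussian data in the limit where dimension and $K$ grow in proportion. The non-asymptotic theory of Zhou et al. [11] allows Gaussian features with general covariance, but its remainders require many independent samples, which here means large $K$. For symmetric offsets, no class effect and no intercept, the contraction principle [12] gives $CCR\le\frac12+T/\sqrt{2\pi}$. This is only the tangent to $\Phi(T)$ at zero, and it exceeds 100% for $T>1.26$.

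We prove two ceilings for balanced designs with Gaussian trial noise. Both allow a class effect, a free intercept and arbitrary covariance matrices. Theorem 1 assumes Gaussian offsets, and its remainder vanishes with growing effective dimension even when $K$ is small. Theorem 2 assumes only that the offsets have finite variance, and it identifies $\Phi(T)$ as the worst case up to a term that vanishes with growing $K$.

## Results

### Practical Example: 100 features and 10 subclasses per class

Consider the sizes used in one simulation of [1]: 100 features, $K=10$ and 12 trials per subclass. Two-fold cross-validation that splits every subclass evenly leaves 6 training trials per subclass. Let offsets and noise be Gaussian and isotropic, with no class effect. Evaluating Eq 1 and Corollary 1 below gives the following expected accuracies.

| ICC | Eq 1 | Centroid classifier, exact | Ceiling for all linear classifiers |
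|---|---|---|---|
| 0.05 | 51.6% | 59.6% | 59.9% |
| 0.10 | 52.3% | 67.2% | 67.8% |
| 0.20 | 53.2% | 78.1% | 79.9% |

The bias is much larger than the one-dimensional formula suggests. At the same time, no linear SVM, logistic regression or regularized discriminant can gain two percentage points over the centroid classifier here.

### Theory: A ceiling for all linear classifiers

There are $M=2K$ subclasses, with labels $y_j=1$ for $j\le K$ and $y_j=-1$ otherwise. A trial from subclass $j$ is

$$x=y_j\theta+s_j+\zeta\in\mathbb R^d .$$

The class means are $\pm\theta$. The offsets $s_j$ are independent and identically distributed (i.i.d.), with mean zero and covariance $\Sigma_S\ne0$. The noise $\zeta\sim\mathcal N(0,\Sigma_W)$ is drawn independently for each trial, and $\Sigma_W$ is positive definite.

The training set has $N$ trials per subclass, and $N=\infty$ means that the subclass centroids are observed exactly. A *linear classifier* predicts $\operatorname{sign}(w\cdot x+b)$, where $w\neq0$ and $b$ may depend in any measurable way on the training set and the model parameters. Its CCR is the probability of correctly labelling a fresh trial from one of the $M$ subclasses, chosen uniformly. This is also the expected cross-validated accuracy when the folds split all subclasses evenly.

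After a linear change of coordinates, $\Sigma_S=\operatorname{diag}(\rho_i)$ and $\Sigma_W=\operatorname{diag}(1-\rho_i)$, where $\rho_i$ is the ICC of coordinate $i$. The part of it that can be learned from $N$ trials in the Gaussian model is

$$r_i=\frac{N\rho_i^2}{1+(N-1)\rho_i}\le\rho_i ,$$

with $r_i=\rho_i$ for $N=\infty$. For $q=(\rho_i)$ or $q=(r_i)$, put

$$T_q^2=\sum_{i=1}^d\frac{\theta_i^2+q_i/M}{1-q_i},\qquad \lambda_q=\max_i\frac{q_i}{1-q_i},\qquad d_q=\frac{MT_q^2}{\lambda_q}.\tag{2}$$

Then $T_\rho$ is the quantity $T$ of the abstract, and $T_r\le T_\rho$. The effective dimension $d_q$ is at least $d$ when all ICCs are equal. Finally, let

$$V_K=\sum_{i=1}^K\operatorname{Var}Z_{(i)}=K-\sum_{i=1}^K(EZ_{(i)})^2,$$

where $Z_{(i)}$ are the order statistics of $K$ independent standard normal variables. This constant grows very slowly: $V_1=1$, $V_{10}\approx2.09$, and $V_K=O(\log\log K)$ [13].

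For Gaussian offsets, Theorem 1 (Materials and methods, Appendix A) shows that every linear classifier satisfies

$$CCR\le\Phi\Big(\Big(1+\frac{1+V_K}{d_r}\Big)T_r\Big).$$

For arbitrary offsets, Theorem 2 (Appendix C) gives

$$CCR\le\Phi(T_\rho)+2\sqrt{\frac{\log M}{M}},$$

and shows that $\Phi(T_\rho)$ is approached for every $K$.

To compare with [1], define the *centroid classifier* as the rule that assigns a trial to the nearer of the two training class means. Write $S_n$ for Student's distribution function with $n$ degrees of freedom.

**Corollary 1:** Let the offsets be Gaussian, with $\theta=0$ and all $\rho_i=\rho$, so that all $r_i=r$. Put $\omega^2=\rho+(1-\rho)/N$ and $\beta^2=1+(\omega^2-2\rho-r)/M$. For all $d$, $K$ and $N$, the supremum $CCR^*$ over linear classifiers satisfies

$$S_d\Big(\sqrt{\frac{dr}{2K\beta^2}}\Big)\;\le\;CCR^*\;\le\;\Phi\Big(\Big(1+\frac{1+V_K}{2d}\Big)\sqrt{\frac{dr}{2K(1-r)}}\Big).\tag{3}$$

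The left side is the exact CCR of the centroid classifier, and it equals Eq 1 for $d=1$, $N=\infty$. If $n=d-2K+1\ge1$, then also

$$CCR^*\ge S_n\Big(\sqrt{\frac{nr}{2K(1-r)}}\Big).\tag{4}$$

Proof: see Materials and methods, Appendix B.

For large $d$, the two arguments in Eq 3 nearly agree when $r$ is small. The argument in Eq 4 nearly agrees with that of the ceiling at any ICC when $d$ is much larger than $K$.

### Application 1: The number of subclasses a study needs

In the setting of Corollary 1, suppose that no linear classifier should have expected accuracy above $\Phi(z)$, for some $z>0$. By Eq 3 it suffices that

$$K\ge\Big(1+\frac{1+V_K}{2d}\Big)^2\frac{dr}{2(1-r)z^2}.$$

Since $2K\beta^2\le2K+1$, it is necessary that $K\ge dr/(2z_d^2)-\frac12$, where $S_d(z_d)=\Phi(z)$. At fixed ICC and $N$, the number of subclasses must therefore grow in proportion to the number of features.

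### Application 2: A bound that survives the choice of classifier

For Gaussian offsets, Theorem 1(b) gives a ceiling that holds with probability $1-\alpha$ for all hyperplanes simultaneously. It remains valid after any search over loss functions, penalties or feature subsets. It concerns the probability of a correct prediction given the training set, so the sampling error of a test set has to be allowed for separately.

## Discussion

With Gaussian trial noise, the ceiling for linear classifiers is governed by one number, $T$. In $T^2$, the squared class effect and the subclass term $\operatorname{tr}(\Sigma_W^{-1}\Sigma_S)/(2K)$ simply add. Weak correlations in many features can therefore produce the same accuracy as a substantial class effect. This supports the recommendation of [1] to test at the level of subclasses.

The ceiling is sharp as a worst case for given $T$. It is not the exact optimum of each individual model. For isotropic Gaussian data with fixed ICC and fixed $d/K$, limit formulas of the kind proved in [9, 10] can be more precise as $K\to\infty$. We do not know whether the remainder in Theorem 2(a) can be removed when the intercept is free. Unbalanced designs, nonlinear classifiers and the estimation of the variance components are not treated.

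## Materials and methods

We write $u_+=\max(u,0)$, coordinatewise for vectors, and $\psi=\Phi-\frac12$. The function $\psi$ is odd and increasing, and it is concave on $[0,\infty)$. We use two standard facts [14].

- If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le L^2$ and $P(f>Ef+Lu)\le e^{-u^2/2}$ for $u\ge0$.
- If $f_1,\dots,f_J$ are functions of $M$ independent variables, and changing one variable changes each function by at most $1/M$, then $E\max_l(f_l-Ef_l)\le\sqrt{\log J/(2M)}$.

### Appendix A: Theorem 1

**Theorem 1.** Let the offsets be Gaussian, and let $d$, $K$, $N$ and $\theta$ be arbitrary. Put

$$B=\Big(1+c\,\frac{1+V_K}{d_r}\Big)T_r,$$

with $c=\frac12$ if $\theta=0$ and $c=1$ otherwise.

(a) Every linear classifier has $CCR\le\Phi(B)$.

(b) Let $0<\alpha<1$. With probability at least $1-\alpha$, the accuracy of every hyperplane, conditional on the training set, is at most $\Phi\big(B+\sqrt{\lambda_r\log(1/\alpha)/K}\big)$.

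(c) Some linear classifier with $b=0$ has $CCR\ge E\,\Phi(\|z\|)$, where $z\sim\mathcal N(\theta,\operatorname{diag}(r_i)/M)$. Here $E\|z\|^2\ge(1-\max_ir_i)T_r^2$ and $\operatorname{Var}\|z\|\le\max_ir_i/M$.

The proof removes the intercept by sorting the projected centroids and then applies a Gaussian comparison. Lemma 1 is a form of Gordon's inequality [15], for which we include the usual interpolation argument. Used directly, it would leave a relative error of order $d_r^{-1/2}$. Lemma 2 reduces this to order $d_r^{-1}$.

**Lemma 1.** Take finitely many vectors $v_i\in\mathbb R^d$ and 1-Lipschitz functions $f_i:\mathbb R^M\to\mathbb R$. Let $G\in\mathbb R^{M\times d}$, $g\in\mathbb R^M$ and $k\in\mathbb R^d$ have independent standard normal entries. Then

$$E\max_if_i(Gv_i)\le E\max_i\big[f_i(\|v_i\|g)+k\cdot v_i\big].$$

**Proof.** By mollification, we may assume that the $f_i$ are smooth with bounded second derivatives. For $t\in[0,1]$ and $\gamma>0$, put

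$$X_i=\sqrt t\,Gv_i+\sqrt{1-t}\,\|v_i\|g,\qquad Y_i=\sqrt{1-t}\,k\cdot v_i,\qquad \Theta=\frac1\gamma\log\sum_ie^{\gamma(f_i(X_i)+Y_i)}.$$

Let $\pi_i$ be the terms of this sum, normalized to add up to one. Put $c_{il}=\|v_i\|\|v_l\|-v_i\cdot v_l$, so that $0\le c_{il}\le\frac12\|v_i-v_l\|^2$.

The $X_i$ are independent of the $Y_l$. The $t$-derivatives of $\operatorname{Cov}(X_i,X_l)$ and $\operatorname{Cov}(Y_i,Y_l)$ are $-c_{il}I$ and $-v_i\cdot v_l$. Because $c_{ii}=0$, Gaussian integration by parts produces no second derivatives of the $f_i$, and

$$\frac{d}{dt}E\Theta=\frac\gamma2E\sum_{i,l}\pi_i\pi_l\Big[c_{il}\,\nabla f_i(X_i)\cdot\nabla f_l(X_l)-\tfrac12\|v_i-v_l\|^2\Big]\le0 .$$

Compare $t=1$ with $t=0$ and let $\gamma\to\infty$. ∎

**Lemma 2.** Let $e=K^{-1/2}(1,\dots,1)\in\mathbb R^K$ and $\tau>0$. The function $\Lambda(u)=u+(\tau-u)_+^2/(4\tau)$ is nondecreasing on $[-\tau,\infty)$, and every $a\in\mathbb R^K$ satisfies

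$$e\cdot a_+\le\Lambda\big(\|a+\tau e\|-\tau\big).$$

**Proof.** We have $\Lambda(u)=(u+\tau)^2/(4\tau)$ for $u\le\tau$ and $\Lambda(u)=u$ otherwise, which gives monotonicity.

Let $p$ be the fraction of positive coordinates of $a$, and let $\ell=\|a+\tau e\|$. The Cauchy–Schwarz inequality on those coordinates gives $e\cdot a_++p\tau\le\sqrt p\,\ell$. The maximum of $\sqrt p\,\ell-p\tau$ over $p\in[0,1]$ is $\ell^2/(4\tau)$ if $\ell\le2\tau$, and $\ell-\tau$ otherwise. In both cases it equals $\Lambda(\ell-\tau)$. ∎

**Proof of Theorem 1.**

*Step 1: conditioning on the training set.* Put $R=\operatorname{diag}(r_i)$ and $\hat s_j=E[s_j\mid\text{training set}]$. By Gaussian regression, the $\hat s_j$ are i.i.d. $\mathcal N(0,R)$. Given the training set, a fresh trial from subclass $j$ has law $\mathcal N(y_j\theta+\hat s_j,\,I-R)$.

Multiply all trials by $(I-R)^{-1/2}$. This law becomes

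$$\mathcal N\big(y_j\vartheta/\sqrt M+\Sigma^{1/2}g_j,\;I\big),$$

where $\Sigma=R(I-R)^{-1}$, $\vartheta=\sqrt M(I-R)^{-1/2}\theta$, and the $g_j$ are the rows of a standard Gaussian matrix $G$. Put

$$\sigma^2=\|\Sigma\|_{op}=\lambda_r,\qquad\tau^2=\|\vartheta\|^2+\operatorname{tr}\Sigma=MT_r^2 .$$

We normalize $\|w\|=1$ and write $v=\Sigma^{1/2}w$, so that $\|v\|\le\sigma$.

*Step 2: removing the intercept.* Project the $M$ conditional means onto $w$. Let $a_{(i)}$ and $a'_{(i)}$ be the sorted projections in the positive and negative class. The conditional accuracy is

$$A(w,b)=\frac12+\frac1M\sum_{i=1}^K\big[\Phi(a_{(i)}+b)-\Phi(a'_{(i)}+b)\big].$$

Among intervals of a given length, the centered one has the largest normal probability. Each bracket is therefore at most $2\psi\big((a_{(i)}-a'_{(i)})_+/2\big)$. By concavity,

$$A(w,b)\le\Phi\Big(\frac1M\sum_i(a_{(i)}-a'_{(i)})_+\Big).$$

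For $(x,x')\in\mathbb R^K\times\mathbb R^K$, define $D(x,x')\in\mathbb R^K$ by $D_i=(x_{(i)}-x'_{(i)})/\sqrt2$. The map $D$ is positively homogeneous. It is 1-Lipschitz because sorting does not increase Euclidean distances. The last inequality now reads

$$\sup_{w,b}A(w,b)\le\Phi\big(F/\sqrt M\big),\qquad F=\sup_w\;e\cdot\big(D(Gv)+(w\cdot\vartheta)e\big)_+ .\tag{5}$$

*Step 3: replacing $F$ by a shifted norm.* Define

$$U=\sup_w\big[(w\cdot\vartheta)_++\|D(Gv)+\tau e\|-\tau\big].$$

In Eq 5, increase $w\cdot\vartheta$ to its positive part. Lemma 2 and the triangle inequality then give $F\le\Lambda(U)$.

Sorting preserves sums, so $e\cdot D(Gv)=w\cdot\xi_0$, where $\xi_0=M^{-1/2}\Sigma^{1/2}\sum_jy_jg_j\sim\mathcal N(0,\Sigma)$. Since $\|D+\tau e\|-\tau\ge e\cdot D$, we obtain $U\ge X$ with $X=\|\vartheta+\xi_0\|$. Hence $F\le U+(\tau-X)^2/(4\tau)$.

We have $EX^2=\tau^2$ and $\operatorname{Var}X\le\sigma^2$, so

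$$E(\tau-X)^2=2\tau(\tau-EX)\le2\big(\tau^2-(EX)^2\big)\le2\sigma^2 .$$

Therefore

$$EF\le EU+\frac{\sigma^2}{2\tau}.\tag{6}$$

*Step 4: Gaussian comparison.* The expression inside $U$ is a 1-Lipschitz function of $Gv$. Apply Lemma 1 to finite sets that increase to a dense subset of the sphere. With $\xi=\Sigma^{1/2}k$, this gives

$$EU\le E\sup_w\Big[(w\cdot\vartheta)_++w\cdot\xi+\big\|\,\|v\|D(g)+\tau e\big\|-\tau\Big].$$

Put $W=(\|\sigma D(g)+\tau e\|-\tau)/\sigma$, which is independent of $\xi$. The function $u\mapsto\|uD(g)+\tau e\|-\tau$ is convex and vanishes at zero, so it is at most $uW$ on $[0,\sigma]$. Thus

$$EU\le E\max\{H(\vartheta+\xi),H(\xi)\},\qquad H(a)=\sup_w\big[w\cdot a+W\|\Sigma^{1/2}w\|\big].\tag{7}$$

The two halves of $g$ are i.i.d., so $ED(g)=0$ and $E\|D(g)\|^2=V_K$. Jensen's inequality and the expansion of $E(\sigma W+\tau)^2$ give

$$EW\ge0,\qquad\sigma^2EW^2+2\sigma\tau EW=\sigma^2V_K.\tag{8}$$

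In particular, $EW^2\le V_K$.

*Step 5: evaluating the bound.* We claim that $H(a)\le\sqrt{Q(a)}$, where

$$Q(a)=\|a\|^2+2W\|\Sigma^{1/2}a\|+\sigma^2W^2 .$$

If $W\ge0$, then $H(a)=\sup_{\|h\|=1}\|a+W\Sigma^{1/2}h\|$, and the claim follows by expanding the square. If $W<0$, choose a unit vector $h$ with $h\cdot\Sigma^{1/2}a=\|\Sigma^{1/2}a\|$. Then $W\|\Sigma^{1/2}w\|\le W\,h\cdot\Sigma^{1/2}w$ for all $w$. So $H(a)\le\|a+W\Sigma^{1/2}h\|$, and the same expansion applies.

By independence, Eq 8 and $E\|\Sigma^{1/2}(\vartheta+\xi)\|\le\sigma\tau$,

$$EQ(\vartheta+\xi)\le\tau^2+\sigma^2V_K .$$

If $\vartheta=0$, Eq 7 now gives $EU\le\sqrt{\tau^2+\sigma^2V_K}\le\tau+\sigma^2V_K/(2\tau)$.

If $\vartheta\ne0$, put $\eta=\xi\cdot\vartheta/\|\vartheta\|$. Then

$$Q(\xi)-Q(\vartheta+\xi)\le-\|\vartheta\|^2+2\|\vartheta\|(\sigma|W|-\eta)\le(\sigma|W|-\eta)^2 .$$

The variable $\eta$ is centered and independent of $W$, so the right side has mean at most $\sigma^2(V_K+1)$. Hence

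$$EU\le\sqrt{\tau^2+\sigma^2(2V_K+1)}\le\tau+\frac{\sigma^2(2V_K+1)}{2\tau}.$$

In both cases, Eq 6 yields

$$EF\le\tau+c(1+V_K)\frac{\sigma^2}{\tau}=\sqrt M\,B .$$

Part (a) follows from Eq 5 and Jensen's inequality, since $F\ge0$. Part (b) follows from Eq 5 and Gaussian concentration, since $F$ is a $\sigma$-Lipschitz function of $G$.

*Step 6: the lower bound.* Return to the coordinates of Eq 2. Take $b=0$ and $w=z=\theta+M^{-1}\sum_jy_j\hat s_j$, which has the stated law.

For a fresh trial $x$ from subclass $j$, the vector $u=y_jx$ has law $\mathcal N(\theta,I)$ and is jointly Gaussian with $z$. Moreover, $\operatorname{Cov}(u,z)=R/M=\operatorname{Cov}(z)$. Thus $u-z$ is centered and independent of $z$, with covariance $I-R/M\preceq I$. It follows that $P(z\cdot u>0\mid z)\ge\Phi(\|z\|)$. The two moment bounds follow from Eq 2 and the Gaussian variance inequality. ∎

### Appendix B: Corollary 1

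**Proof.** The upper bound is Theorem 1(a) with $c=\frac12$ and $d_r=d$.

For the centroid classifier, we use a Gaussian calculation of the classical kind [5, 6] and allow any $\theta$. Let $\bar z$ be half the difference of the training class means, and let $\bar x$ be their average. These vectors are independent, and $\bar z\sim\mathcal N(\theta,\omega^2I/M)$. A fresh trial $x$ from the positive class is labelled correctly when $\bar z\cdot(x-\bar x)>0$.

The vector $x-\bar x$ has mean $\theta$ and covariance $(1+(\omega^2-2\rho)/M)I$. Its covariance with $\bar z$ is $\rho I/M$. Put $\kappa=\rho/\omega^2$ and note that $r=\rho^2/\omega^2$. Given $\bar z$, the vector $x-\bar x$ then has law $\mathcal N(\kappa\bar z+(1-\kappa)\theta,\beta^2I)$. The negative class is symmetric, so

$$CCR=E\,\Phi\Big(\frac{\kappa\|\bar z\|+(1-\kappa)\,\theta\cdot\bar z/\|\bar z\|}{\beta}\Big).\tag{9}$$

For $d=1$ and $N=\infty$, this is the probability evaluated in Theorem 1 of [1].

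For $\theta=0$, the variable $\kappa\|\bar z\|$ has the law of $\sqrt{r/M}\,\chi_d$. The definition of Student's distribution gives $E\Phi(u\chi_n)=S_n(u\sqrt n)$, which proves the left side of Eq 3. For $N=\infty$ we have $r=\rho$ and $M\beta^2=2(K-\rho)$. Eq 1 then follows from $S_1(u)=1-\pi^{-1}\arctan(1/u)$ for $u>0$.

For Eq 4, we choose a direction that gives all subclasses the same margin, as in maximal data piling [16]. The $M\times d$ matrix $P$ with rows $y_j\hat s_j/\sqrt r$ is standard Gaussian. Take $b=0$ and $w=P^\top(PP^\top)^{-1}\mathbf 1$. Then $Pw=\mathbf 1$, so the conditional accuracy is $\Phi\big(\sqrt{r/(1-r)}/\|w\|\big)$.

By [17, Theorem 3.2.12], the variable $M/\|w\|^2=\mathbf 1^\top\mathbf 1/(\mathbf 1^\top(PP^\top)^{-1}\mathbf 1)$ has law $\chi^2_{d-M+1}$. Taking the expectation gives Eq 4. ∎

### Appendix C: Theorem 2

The expected area under the ROC curve is $AUC=P(w\cdot x>w\cdot x')$, where $x$ and $x'$ are fresh trials from independently and uniformly chosen subclasses of the positive and negative class. Write $\Delta^2=\theta^\top\Sigma_W^{-1}\theta$ and $T=T_\rho$. Put $T_+=T$ if $\theta=0$, and $T_+=\sqrt{T^2+\lambda_\rho/(4K)}$ otherwise.

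**Theorem 2.** Let the offsets have any distribution with mean zero and covariance $\Sigma_S$. For all $d$, $K$, $N$ and $\theta$, every linear classifier satisfies:

(a) $CCR\le\Phi(T)+2\sqrt{\log M/M}$.

(b) $CCR\le\Phi(T_+)$, provided that $b=0$ and that $s_j$ and $-s_j$ have the same law.

(c) $AUC\le\Phi(\sqrt2\,T_+)$.

Conversely, fix any $K$ and $T>\Delta\ge0$. There is a sequence of Gaussian models with these values, with $N=\infty$ and $T_+\to T$, in which classifiers with $b=0$ have $CCR\to\Phi(T)$ and $AUC\to\Phi(\sqrt2\,T)$. In particular, without a class effect, (b) and (c) give the exact suprema for every $K$ and $T$.

The proof rests on a nonlinear contraction inequality. Its first step adapts the two-point argument of [12, 18]. Its second step applies that argument separately at each truncation level, which preserves the curvature of $\Phi$.

**Lemma 3.** Fix $\theta,s_1,\dots,s_n\in\mathbb R^d$, $b\in\mathbb R$ and a nonempty set $\mathcal W$ of unit vectors. Let $\varepsilon_j$ be independent uniform signs, and put $\xi=n^{-1}\sum_j\varepsilon_js_j$. Then

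$$E\sup_{w\in\mathcal W}\frac1n\sum_j\Phi\big(w\cdot\theta+\varepsilon_j(w\cdot s_j+b)\big)\le\Phi(t),\qquad t=E\sup_{w\in\mathcal W}\big[(w\cdot\theta)_++w\cdot\xi\big].$$

**Proof.** For $h>0$, let $C_h(u)=\max(-h,\min(u,h))$. This function is odd, nondecreasing and 1-Lipschitz, so $C_h(u)+C_h(u')\le(u+u')_+$. For $w,w'\in\mathcal W$, it follows that

$$C_h(w\cdot\theta+w\cdot s_j+b)+C_h(w'\cdot\theta-w'\cdot s_j-b)\le(w\cdot\theta)_++(w'\cdot\theta)_++|(w-w')\cdot s_j|.$$

Add $f(w)+f(w')$ for an arbitrary bounded function $f$, and take the supremum over both vectors. On the right, the absolute value can then be dropped by exchanging $w$ and $w'$. Dividing by two gives

$$E_{\varepsilon_j}\sup_w\big[f(w)+C_h(w\cdot\theta+\varepsilon_j(w\cdot s_j+b))\big]\le E_{\varepsilon_j}\sup_w\big[f(w)+(w\cdot\theta)_++\varepsilon_jw\cdot s_j\big].$$

Apply this for $j=1,\dots,n$ in turn, each time conditioning on the other signs. Since also $C_h\le h$,

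$$E\sup_w\frac1n\sum_jC_h\big(w\cdot\theta+\varepsilon_j(w\cdot s_j+b)\big)\le\min(t,h)=C_h(t).\tag{10}$$

The last equality uses $t\ge0$.

With $\varphi=\Phi'$, we have $\psi(u)=\int_0^\infty C_h(u)\,h\varphi(h)\,dh$, because both sides vanish at zero and have derivative $\varphi(u)$. The supremum of an integral is at most the integral of the suprema. Integrating Eq 10 against $h\varphi(h)\,dh$ therefore proves the lemma. ∎

**Proof of Theorem 2.** Choose coordinates with $\Sigma_W=I$. Then $\|\theta\|=\Delta$, $T^2=\Delta^2+\operatorname{tr}\Sigma_S/M$ and $\|\Sigma_S\|_{op}=\lambda_\rho$. Given the offsets and the training set, a classifier with $\|w\|=1$ has accuracy

$$A_y(w,b)=\frac1M\sum_j\Phi\big(w\cdot\theta+y_j(w\cdot s_j+b)\big).$$

For (a) and (b), it suffices to bound the expected supremum of $A_y$ over the admissible $(w,b)$.

*Part (b).* By symmetry, $(y_js_j)_j$ has the law of $(\varepsilon_js_j)_j$. Apply Lemma 3 given the offsets, and then Jensen's inequality. This gives

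$$CCR\le\Phi\big(E\max\{\|\theta+\xi\|,\|\xi\|\}\big).$$

Here $E\|\theta+\xi\|^2=T^2$, which settles the case $\theta=0$. Otherwise, put $\eta=-\xi\cdot\theta/\Delta$. Then

$$\|\xi\|^2-\|\theta+\xi\|^2=2\Delta\eta-\Delta^2\le\eta_+^2 .$$

The variable $\eta$ is symmetric with variance at most $\lambda_\rho/M$, so $E\eta_+^2\le\lambda_\rho/(2M)$. The maximum therefore has second moment at most $T_+^2$.

*Part (c).* The conditional AUC is

$$\frac1{K^2}\sum_{i,l\le K}\Phi\Big(\sqrt2\,w\cdot\theta+w\cdot\frac{s_i-s_{K+l}}{\sqrt2}\Big).$$

Following Hoeffding's device, as used for ranking in [19], write this as an average over the $K$ cyclic matchings of $i$ with $l$. Within one matching, the $K$ vectors $(s_i-s_{K+l})/\sqrt2$ are i.i.d. and symmetric, with covariance $\Sigma_S$.

The proof of (b) therefore applies to each matching, with $K$ in place of $M$ and $\sqrt2\,\theta$ in place of $\theta$. It bounds the expected supremum for that matching by $\Phi(\sqrt2\,T_+)$. Averaging over the matchings proves (c).

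*Part (a).* If $M<16$ or $T>\sqrt M$, the asserted bound exceeds one. We therefore assume $M\ge16$ and $T\le\sqrt M$.

First we replace the labels by independent signs $\varepsilon$. Flipping $|\sum_j\varepsilon_j|/2$ of the majority signs produces a balanced labelling that is independent of the offsets. Because the offsets are i.i.d., every balanced labelling gives the same expected supremum. Each flip changes the accuracy by at most $1/M$, so

$$E\sup A_y\le E\sup A_\varepsilon+\frac{1}{2\sqrt M}.$$

Next we restrict $b$ to a grid. Put $L=\Delta+\max_j\|s_j\|+\sqrt M$. Since $E\max_j\|s_j\|\le\sqrt{M\operatorname{tr}\Sigma_S}\le MT$, we have $EL\le3M^{3/2}$. Moving $b$ to the nearest point of $[-L,L]$ changes $A_\varepsilon$ by at most $\Phi(-\sqrt M)\le0.01/\sqrt M$. Rounding it to the nearest multiple of $1/\sqrt M$ changes $A_\varepsilon$ by at most $\varphi(0)/(2\sqrt M)\le0.2/\sqrt M$.

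Pair each grid point with each of the half-spheres $\{w\cdot\theta\ge0\}$ and $\{w\cdot\theta\le0\}$. The number $J$ of pairs is at most $4L\sqrt M+4$, so $EJ\le12M^2+4\le M^3$.

Now condition on the offsets. On the first half-sphere, the quantity $t$ of Lemma 3 is at most $E_\varepsilon\|\theta+\xi\|$. On the second, it is at most $E_\varepsilon\|\xi\|$. Both are at most

$$\hat T=\Big(\Delta^2+M^{-2}\sum_j\|s_j\|^2\Big)^{1/2}.$$

Each of the $J$ suprema thus has conditional mean at most $\Phi(\hat T)$, and it changes by at most $1/M$ when one sign changes. Their maximum has conditional mean at most $\Phi(\hat T)+\sqrt{\log J/(2M)}$. Since $E\hat T^2=T^2$, Jensen's inequality gives

$$CCR\le\Phi(T)+\sqrt{\frac{3\log M}{2M}}+\frac{0.71}{\sqrt M}\le\Phi(T)+2\sqrt{\frac{\log M}{M}} .$$

*Sharpness.* In the coordinates of Eq 2, take Gaussian offsets, $N=\infty$ and a common ICC $\rho$, with

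$$\frac{\rho}{1-\rho}=\frac{M(T^2-\Delta^2)}{d},\qquad\|\theta\|^2=(1-\rho)\Delta^2 .$$

These models have the prescribed values of $\Delta$ and $T$. As $d\to\infty$, we have $\rho\to0$ and $T_+\to T$.

The vector $z$ of Theorem 1(c) satisfies $E\|z\|^2=(1-\rho)T^2$ and $\operatorname{Var}\|z\|\to0$, so $\|z\|\to T$ in probability. Theorem 1(c) and part (b) then give $CCR\to\Phi(T)$.

As in Step 6 of Appendix A, the vector $x-x'-2z$ is centered, Gaussian and independent of $z$, with covariance $(2-4\rho/M)I$. Hence $AUC\ge E\Phi(\sqrt2\|z\|)$, and part (c) gives $AUC\to\Phi(\sqrt2\,T)$. ∎
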